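\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\V}{\mathcal{V}_t}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Si}{Si}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Entropy of a Single Multiperiodic Sequence:\\
  An Arithmetic Dichotomy in Hilberg's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  D\k{e}bowski's multiperiodic process with periods $1+\ceil{ck}$
  obeys Zipf's law with exponent $\alpha=1+1/c$ and Hilberg's law with
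  exponent $\beta=1/\alpha$. We ask how much of its block entropy can
  be seen in the block frequencies of one realization. Contrary to the
  original claim, the process is non-ergodic for every $c>0$. Its
  block entropy has order $t^\beta\ln t$, and asymptotically all of it
  is information about the ergodic component. We prove that
  nevertheless every realization obeys Hilberg's law, in a form that
  detects whether $\alpha$ is an integer. If it is not, the entropy
  has exact order $(t\ln t)^\beta$. If it is, the entropy is
  asymptotic to $\kappa t^\beta$, where $\kappa$ is given by the
  expected rank of a random interpolation problem. For the sequence of
  moves in Tchoukaillon solitaire, we obtain
  $\frac13(1+2\pi\Si(2\pi))\sqrt{t}$ nats. We also characterize the
  ergodic multiperiodic processes and show that rounding the periods
  up to primes restores ergodicity.
\end{abstract}

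\section{Introduction}
\label{secIntroduction}

A stationary source with zero entropy rate satisfies Hilberg's law
\cite{Hilberg90} if its block entropy grows like a power of the block
length. This growth may reflect the structure of each realization, or
merely our ignorance of the ergodic component from which the
realization was drawn. Only the former can be detected by counting
blocks in one long text. In this paper, we separate the two
contributions for the multiperiodic processes of D\k{e}bowski
\cite{Debowski23}.

We use the following notation. We write $K_1^t:=(K_1,\ldots,K_t)$ and
measure entropy in nats. Relation $f\ll g$ means $f=O(g)$, relation
$f\asymp g$ means $f\ll g\ll f$, and $f\sim g$ means $f/g\to1$. The
last convention is stricter than in \cite{Debowski23}, where only the
logarithms are compared. Letter $q$ always denotes a prime.

A multiperiodic sequence $(k_t)_{t\in\N}$ is specified by periods
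$\pi_k\ge2$ and seeds $\sigma_k\in\{1,\ldots,\pi_k\}$. We start with an
infinite row of blanks. For $k=1,2,\ldots$ in turn, we write $k$ in the
$\sigma_k$-th remaining blank and in every $\pi_k$-th remaining blank
after it. Independent uniform seeds $\Sigma_k$ yield the multiperiodic
process $(K_t)_{t\in\N}$. The main example of \cite{Debowski23} has
\emph{linear periods}
\begin{align}
  \label{Linear}
  \pi_k=1+\ceil{ck},\qquad c>0.
\end{align}
Throughout, we put
\begin{align}
  \gamma:=1/c,\qquad \alpha:=1+\gamma,\qquad \beta:=1/\alpha.
\end{align}
It is shown in \cite{Debowski23} that $P(K_1=k)\asymp k^{-\alpha}$ and
$t^\beta\ll H(K_1^t)\ll t^\beta\ln t$.

Now let us fix the seeds $\sigma=(\sigma_k)_{k\in\N}$. Every block has
a limiting relative frequency in the resulting deterministic sequence.
Let $H_\sigma(t)$ be the Shannon entropy of these frequencies for
blocks of length $t$. Our question is how fast $H_\sigma(t)$ grows.

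For an ergodic process, we would have $H_\sigma(t)=H(K_1^t)$, and
\cite[Theorem 4]{Debowski23} asserts that all multiperiodic processes
are ergodic. That assertion is incorrect. We will show that ergodicity
holds exactly when $\gcd(\pi_k,\pi_j-1)=1$ for all $j<k$, and that this
fails for periods (\ref{Linear}) with any $c$. So the known lower bound
for $H(K_1^t)$ says nothing about $H_\sigma(t)$.

Our main result is that for linear periods, every $c>0$, and
\emph{every} sequence of seeds,
\begin{align}
  \label{MainGeneric}
  H_\sigma(t)&\asymp (t\ln t)^\beta &&\text{if }\alpha\notin\N,
  \\
  \label{MainInteger}
  H_\sigma(t)&\sim \kappa_\gamma\, t^\beta &&\text{if }\alpha\in\N,
\end{align}
with an explicit constant $\kappa_\gamma$. These are Theorems
\ref{theoGeneric} and \ref{theoInteger}. No Diophantine condition is
imposed on $c$. By contrast, $H(K_1^t)$ is asymptotic to a multiple of
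$t^\beta\ln t$ in both cases. For $c=1$ and $\sigma_k=1$, the sequence
\begin{align}
  \label{Tchoukaillon}
  1,2,1,3,1,4,1,2,1,5,1,6,1,2,1,3,1,7,\ldots
\end{align}
lists the pits harvested in Tchoukaillon solitaire
\cite{BrolineLoeb95}, and (\ref{MainInteger}) becomes
\begin{align}
  \label{MainTchoukaillon}
  \lim_{t\to\infty}\frac{H_\sigma(t)}{\sqrt t}
  =\frac{1+2\pi\Si(2\pi)}{3}=3.3035\ldots,
  \qquad \Si(x):=\int_0^x\frac{\sin y}{y}\,dy.
\end{align}

The dichotomy can be explained as follows. The pattern formed by the
first $m$ symbols has period $e^{O(m)}$, far less than
$\pi_1\cdots\pi_m$. Hence $O(m)$ nats locate all of these symbols in a
block, whereas each of about $tm^{-\gamma}$ rarer tokens costs
$O(\ln t)$ nats. The two costs balance at $m=(t\ln t)^\beta$. Whether
this code can be beaten depends on the denominators of the
probabilities $P(K_1=k)$. For $\alpha\notin\N$, a positive proportion
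of primes enter these denominators and stay there for a long range of
$k$. A rare symbol then reveals the position of the block modulo a
fresh prime. For $\alpha\in\N$, the product that defines $P(K_1=k)$
telescopes. Then the positions of most rare symbols can be predicted
from those of the frequent ones.

\paragraph{Organization of the article.}

Section \ref{secContext} reviews earlier work and lists the tools that
we quote. All proofs are in Section \ref{secResults}. Section
\ref{secConclusion} closes the paper with an open problem.

\section{Research context}
\label{secContext}

Our question involves both information theory and the combinatorics of
sieves. We recall the closest results on either side.

\subsection{Hilberg's law and ergodic components}

If $\mathcal I$ is the shift-invariant algebra of a stationary process
then
\begin{align}
  \label{Decomposition}
  H(K_1^t)=I(K_1^t;\mathcal I)+H(K_1^t|\mathcal I).
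\end{align}
For the Santa Fe process \cite{Debowski11}, the ergodic components are
memoryless, so the power law comes entirely from the first term. Random
hierarchical association processes \cite{Debowski17} can also have
components whose block entropy is much smaller than that of the
mixture. Thus Hilberg's law need not survive the ergodic decomposition.
For multiperiodic processes, we know of no earlier study of the second
term in (\ref{Decomposition}). From \cite{Debowski23}, we take the
decimation property, the formula for the marginal distribution, and the
correspondence between a block and the seeds of its types.

\subsection{Sieves and least common multiples}

\paragraph{Tchoukaillon.}

Sequence (\ref{Tchoukaillon}) goes back to a sieve studied by Erd\H{o}s
and Jabotinsky \cite{ErdosJabotinsky58}. Research on it, up to the
recent paper \cite{Li26}, has mostly concerned the size of the sieved
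numbers. Betten \cite{Betten88} and Broline and Loeb
\cite{BrolineLoeb95} proved that the contents of the first $m$ pits
have period $\lcm(1,\ldots,m+1)$. Jones, Taalman, and Tongen
\cite{JonesOther13} described the attainable contents by congruences.
Our Theorem \ref{theoPeriod} extends this periodicity to arbitrary
periods and seeds, and the invariant in Example \ref{exParity} is the
first congruence of \cite{JonesOther13}.

\paragraph{Toeplitz sequences.}

Filling blanks periodically is the construction of Toeplitz sequences
\cite{JacobsKeane69}. Representing their block frequencies by the Haar
measure of an odometer, as we do below, is standard.

\paragraph{Denominators.}

For rational $c$, the probabilities $P(K_1=k)$ are made of
hypergeometric terms, and exponential bounds for common denominators of
such terms are classical \cite{Siegel29}. Theorem \ref{theoLCM} needs a
different argument because it covers all real $c$. The constant in
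(\ref{MainTchoukaillon}) arises by summing $\ln q$ times the
probability that $q$ divides some member of a random set. This is how
Cilleruelo et al.\ \cite{CillerueloOther14} evaluate least common
multiples of random sets.

\subsection{Quoted tools}

We use the following classical facts, see
\cite{IwaniecKowalski04,HalberstamRichert74,KuipersNiederreiter74}.

\paragraph{Primes.}

We have $\sum_{q\le x}\ln q=x+O(x/\ln^3x)$,
$\ln\lcm(1,\ldots,n)\sim n$, and $\sum_{q\le x}(\ln q)/q=\ln x+O(1)$.
The primes are equidistributed among the reduced classes to a fixed
modulus. By Vinogradov's theorem, the numbers $q\gamma$ are
equidistributed modulo $1$ for any irrational $\gamma$.

\paragraph{Sieve bounds.}

Uniformly in $h\in\N$, there are $O((h/\varphi(h))\,x/\ln^2x)$ primes
$q\le x$ such that $q+h$ is prime. Here Euler's function satisfies
$\sum_{h\le x}(h/\varphi(h))^2\ll x$. For fixed $a,a'\in\N$, equation
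$aq-a'q'=1$ has $O(x/\ln^2x)$ solutions in primes $q,q'\le x$.

\paragraph{Discrepancy.}

For a probability measure $\lambda$ on $(\mathbb R/\Z)^d$ with
$d\in\{1,2\}$, a product of arcs $J$, and $G\ge1$, the
Erd\H{o}s--Tur\'an--Koksma inequality reads
\begin{align}
  \label{ETK}
  \bigl|\lambda(J)-|J|\bigr|\ll\frac1G+
  \sum_{0<\|h\|_\infty\le G}
  \frac{|\hat\lambda(h)|}{\prod_i\max\{1,|h_i|\}}.
\end{align}
By the discrepancy of points $y_1,\ldots,y_N$ we mean the supremum of
$\bigl|\#\{i:y_i\in J\}-N|J|\bigr|$ over arcs $J$. By Koksma's
inequality, if a function $g$ has mean zero then $|\sum_i g(y_i)|$ is
at most the discrepancy times the variation of $g$.

\subsection{Road map of results}

The table lists the sources analyzed below. Each has the marginal
distribution $P(K_1=k)\sim Bk^{-\alpha}$, where $B>0$ depends on the
periods.
\begin{center}
  \begin{tabular}{llccl}
    periods & seeds & ergodic & block entropy & reference\\
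    \hline
    linear & random & no & $\sim c(Bt)^\beta\ln t$
    & Theorem \ref{theoProcess}\\
    linear, $\alpha\notin\N$ & fixed & \checkmark
    & $\asymp(t\ln t)^\beta$ & Theorem \ref{theoGeneric}\\
    linear, $\alpha\in\N$ & fixed & \checkmark
    & $\sim\kappa_\gamma t^\beta$ & Theorem \ref{theoInteger}\\
    rounded to primes & either & \checkmark
    & $\sim c(Bt)^\beta\ln t$ & Section \ref{secPrime}
  \end{tabular}
\end{center}

\section{Multiperiodic sequences as ergodic sources}
\label{secResults}

We first identify the ergodic components of a multiperiodic process.
Next, for linear periods, we estimate the cycle lengths and describe
which types occur in a block. These estimates lead to the entropy
theorems, which are followed by examples. Implied constants may depend
on the periods but never on the seeds.

\subsection{Definitions}

\subsubsection{Hands and cycles}

As in \cite{Debowski23}, we assume that $\sum_k1/\pi_k=\infty$ and that
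$\sigma_k=1$ for infinitely many $k$, so that no blank remains
unfilled. Put
\begin{align}
  f_k:=\prod_{j<k}\frac{\pi_j-1}{\pi_j},\qquad
  p_k:=\frac{f_k}{\pi_k}=f_k-f_{k+1},\qquad
  s_k:=\pi_k-\sigma_k.
\end{align}
For $n\ge0$, let $N_k(n)$ count the tokens $\ge k$ among
$k_1,\ldots,k_n$. In the subsequence of tokens $\ge k$, symbol $k$
occupies the positions congruent to $\sigma_k$ modulo $\pi_k$
\cite[Theorem 2]{Debowski23}. Hence
\begin{align}
  \label{Counts}
  N_1(n)=n,\qquad
  N_{k+1}(n)=N_k(n)-\floor{\frac{N_k(n)+s_k}{\pi_k}}.
\end{align}
We define the \emph{hands} and the \emph{remainders} as
\begin{align}
  X_k(n):=(N_k(n)+s_k)\bmod\pi_k,\qquad R_k(n):=N_k(n)-nf_k.
\end{align}
The shifted sequence $(k_{n+t})_{t\in\N}$ is multiperiodic with seeds
$\pi_k-X_k(n)$. In particular, $X_1^m(n+1)$ is a function of
$X_1^m(n)$, and this function does not depend on $\sigma$.

\begin{theorem}
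  \label{theoPeriod}
  Let $L_m$ be the least common denominator of $p_1,\ldots,p_m$. Then
  \begin{align}
    X_1^m(n)=X_1^m(n')\iff n\equiv n'\pmod{L_m}.
  \end{align}
  Moreover, $L_m$ is a period of $R_1,\ldots,R_{m+1}$.
\end{theorem}
\begin{proof}
  Put $L=n'-n$. Suppose that $N_k(n')-N_k(n)=Lf_k$, which is true for
  $k=1$. Then $X_k(n')=X_k(n)$ if and only if $Lp_k\in\Z$. In that
  case, (\ref{Counts}) yields
  $N_{k+1}(n')-N_{k+1}(n)=Lf_k-Lp_k=Lf_{k+1}$. Both claims follow by
  induction.
\end{proof}

\subsubsection{Ergodic components}

Let $\nu$ be a Haar-distributed profinite integer, that is, a
consistent family of uniform residues $\nu\bmod L$ for $L\in\N$. Any
periodic function of $n$ can be evaluated at $\nu$, and its
distribution is then given by the relative frequencies of its values.

\begin{definition}[frequency measure]
  Measure $P_\sigma$ is the law of the process $(K_t)_{t\in\N}$ such
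  that $\min\{K_t,m\}$ is the value at $\nu$ of the periodic function
  $n\mapsto\min\{k_{n+t},m\}$ for each $m$. We write $H_\sigma(t)$ for
  the entropy of $K_1^t$ under $P_\sigma$.
\end{definition}

Since $P_\sigma(K_t\ge k)=f_k\to0$, the variables $K_t$ are finite and
$P_\sigma(K_t=k)=p_k$. The probability of each block equals its
limiting frequency in $(k_t)_{t\in\N}$. Measure $P_\sigma$ is
stationary and ergodic, being a factor of the ergodic rotation
$\nu\mapsto\nu+1$.

\begin{theorem}
  \label{theoErgodic}
  The multiperiodic process is stationary and
  $P(\cdot|\mathcal I)=P_\Sigma$ almost surely. For each $m$, there is
  a shift-invariant random variable that is uniform on
  $\pi_1\cdots\pi_m/L_m$ values. The process is ergodic if and only if
  \begin{align}
    \label{Coprime}
    \gcd(\pi_k,\pi_j-1)=1\quad\text{for all }j<k.
  \end{align}
  In that case, $P_\sigma=P$ for all $\sigma$.
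\end{theorem}
\begin{proof}
  By Theorem \ref{theoPeriod}, the map $X_1^m(n)\mapsto X_1^m(n+1)$
  permutes the $\pi_1\cdots\pi_m$ states and all its cycles have length
  $L_m$. It preserves the uniform distribution, so the process is
  stationary. By the Birkhoff theorem, probabilities of blocks given
  $\mathcal I$ are their limiting frequencies, whence
  $P(\cdot|\mathcal I)=P_\Sigma$.

  The seeds can be read off the sequence. So the cycle containing
  $X_1^m(0)$ is an invariant function of the process with the stated
  distribution. Thus ergodicity requires $L_m=\pi_1\cdots\pi_m$ for all
  $m$. Conversely, these equalities make $X_1^m(\nu)$ uniform, so that
  $P=P_\sigma$ is ergodic. Finally, $L_k/L_{k-1}$ is the denominator of
  $L_{k-1}p_k$. If $L_{k-1}=\pi_1\cdots\pi_{k-1}$ then
  $L_{k-1}p_k=\pi_k^{-1}\prod_{j<k}(\pi_j-1)$. By induction, the
  equalities are equivalent to (\ref{Coprime}).
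\end{proof}

\begin{example}
  \label{exParity}
  Let $\pi_k=k+1$. Token $1$ moves neither $X_2$ nor $X_3$. Token $2$
  changes $X_2$ from $2$ to $0$ and fixes $X_3$. Any larger token adds
  $1$ to $X_2$ and adds $1$ modulo $4$ to $X_3$. Hence the parity of
  $\Sigma_2+\Sigma_3$ is a shift-invariant fair bit.
\end{example}

The step that fails in the proof of \cite[Theorem 4]{Debowski23} is
the claim that all states of the hands communicate. The marginal
distribution and the entropy bounds stated in that paper are not
affected.

\subsubsection{Visible hands}

Fix a block length $t$ and let $\V$ be the set of types in the block
$(k_{n+1},\ldots,k_{n+t})$. Let $T_k:=N_k(n+t)-N_k(n)$. Omitting the
argument $n$, we have
\begin{align}
  \label{Window}
  T_1=t,\qquad T_{k+1}=T_k-\floor{\frac{T_k+X_k}{\pi_k}},\qquad
  k\in\V\iff T_k+X_k\ge\pi_k.
\end{align}
We define the \emph{visible hands} by $Y_k:=X_k$ for $k\in\V$ and
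$Y_k:=*$ otherwise. The block and the sequence $Y=(Y_k)_{k\in\N}$
determine each other, cf.\ \cite[Theorem 13]{Debowski23}. Indeed, once
the symbols below $k$ have been placed, $Y_k$ says whether and where
the first $k$ appears among the $T_k$ remaining blanks. We also see
that $T_{k+1}$ is a function of $Y_1^k$, and $Y_1^k$ is a function of
$n\bmod L_k$.

Except in Theorem \ref{theoProcess}, all these quantities are evaluated
at $n=\nu$ for fixed seeds. Then $H_\sigma(t)=H(Y)$ and
$P_\sigma(k\in\V)\le tp_k$.

\subsection{Statistics}

In this subsection, the periods are linear. They are nondecreasing and
we have $f_k\asymp k^{-\gamma}$ and $p_k\asymp k^{-\alpha}$. Since
$p_{k+1}/p_k=(\pi_k-1)/\pi_{k+1}$, the probabilities $p_k$ are strictly
decreasing. In particular, $p_k\le1/k$.

\subsubsection{Cycle lengths}

An integer $i\ge2$ occurs among the periods with multiplicity
\begin{align}
  \label{Multiplicity}
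  \mu(i):=\floor{(i-1)\gamma}-\floor{(i-2)\gamma}.
\end{align}
Writing $\{y\}$ for the fractional part, we have
\begin{align}
  g(i):=\mu(i)-\mu(i+1)
  =\{i\gamma\}-2\{i\gamma-\gamma\}+\{i\gamma-2\gamma\}.
\end{align}
Thus $|g(i)|\le1$, and $g(i)$ is a function of $i\gamma\bmod1$ with
mean zero and bounded variation.

\begin{theorem}
  \label{theoLCM}
  For linear periods with any $c>0$, we have $\ln L_m\ll m$.
  Consequently, the invariant algebra of the multiperiodic process is
  non-atomic.
\end{theorem}
\begin{proof}
  The second claim follows from the first and Theorem
  \ref{theoErgodic}, because $\ln(\pi_1\cdots\pi_m)\sim m\ln m$. For
  the first, put $n=\pi_m$ and
  \begin{align}
    \Delta(d):=\max_{J\le n/d}\Bigl|\sum_{i=1}^{J}g(id)\Bigr|
    \le\frac nd.
  \end{align}
  For $k\le m$, the exponent of $q$ in $1/p_k$ is the sum over powers
  $d=q^a\le n$ of
  \begin{align}
    \#\{j\le k:d\mid\pi_j\}-\#\{j<k:d\mid\pi_j-1\}
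    =\sum_{i\ge1:\,id+1<\pi_k}g(id)+O(1).
  \end{align}
  Hence $\ln L_m\le\sum_{q^a\le n}(\Delta(q^a)+O(1))\ln q$. The terms
  $O(1)$ and the powers with $a\ge2$ contribute $O(n)$. It suffices to
  show, for $D=2,4,8,\ldots$ not exceeding $n$, that
  \begin{align}
    \label{Dyadic}
    \sum_{D\le q<2D}\Delta(q)\ln q\ll\frac nS,\qquad
    S:=\min\{D,n/D\}^{1/10},
  \end{align}
  since the sum of $1/S$ over these $D$ is bounded.

  Put $Q=S^9$. By Dirichlet's theorem, for each prime $q\in[D,2D)$ we
  can choose coprime integers $r,u$ with $1\le r\le Q$ and
  $|rq\gamma-u|\le1/Q$. There are three cases.

  \emph{Case 1: $r>S$.} Since $|q\gamma-u/r|\le r^{-2}$, any $r$
  consecutive multiples of $q\gamma$ have discrepancy $O(1)$. Hence
  $\Delta(q)\ll n/(Dr)+r\ll n/(DS)$.

  \emph{Case 2: $r\le S$ and $q\mid u$.} Here $q\nmid r$. Write
  $u=qu'$ and $\eta=r\gamma-u'$, so that $|\eta|\le1/(DQ)$ and
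  \begin{align}
    \floor{i\gamma}=\floor{\frac{iu'+\floor{i\eta}}{r}}.
  \end{align}
  The range $0\le i\le n$ splits into $O(1+n/(DQ))$ intervals on which
  $\floor{i\eta}$ is constant. On each of them, apart from two initial
  points, $g$ agrees with an $r$-periodic function that sums to zero
  over a period. Any $r$ consecutive multiples of $q$ cover all
  residues modulo $r$. Hence $\Delta(q)\ll S(1+n/(DQ))\ll n/(DS)$.

  \emph{Case 3: $r\le S$ and $q\nmid u$.} We show that such primes are
  rare. Fix $r$ and suppose that $b\ge2$ primes fall in this case with
  this $r$. Their vectors $(q,u)$ are primitive, so they are pairwise
  linearly independent. These vectors and their differences lie in the
  parallelogram
  \begin{align}
    \{(x,y):|x|\le2D,\ |r\gamma x-y|\le2/Q\},
  \end{align}
  of area $16D/Q$. Its lattice points are not collinear, so by Pick's
  theorem there are $O(D/Q)$ of them. Thus the positive differences $h$
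  of our primes take $O(D/Q)$ values, all below $D$. The sieve bound
  and the Cauchy--Schwarz inequality yield
  \begin{align}
    b^2\ll\frac{D}{\ln^2D}\sum_h\frac{h}{\varphi(h)}
    \ll\frac{D}{\ln^2D}\sqrt{D\cdot\frac DQ}.
  \end{align}
  Summing over $r\le S$, we see that the number of primes in Case 3 is
  \begin{align}
    O\Bigl(S+\frac{SD}{Q^{1/4}\ln D}\Bigr)
    =O\Bigl(\frac{D}{S\ln D}\Bigr).
  \end{align}
  For these primes, we use $\Delta(q)\le n/D$. So each of the three
  cases contributes $O(n/S)$ to (\ref{Dyadic}).
\end{proof}

\subsubsection{Occurrence of types}

We define the \emph{phases} $\theta_k:=\nu p_k\bmod1$. They are
characters of $\nu$, so for integers $h_k$, finitely many of them
nonzero,
\begin{align}
  \label{Characters}
  \mean\exp\Bigl(2\pi\mathrm{i}\sum_kh_k\theta_k\Bigr)
  =\mathbf 1\Bigl\{\sum_kh_kp_k\in\Z\Bigr\}.
\end{align}
The definitions and (\ref{Counts}) give
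\begin{align}
  \label{Phase}
  \frac{X_k}{\pi_k}&\equiv\theta_k+\frac{R_k+s_k}{\pi_k}\pmod1,
  \\
  \label{Remainder}
  R_{k+1}&=\Bigl(1-\frac1{\pi_k}\Bigr)R_k+\frac{X_k-s_k}{\pi_k},
  \qquad R_1=0.
\end{align}
By induction, we obtain
\begin{align}
  \label{Lipschitz}
  |R_k|\le\pi_k,\qquad |R_{k+1}-R_k|\le2.
\end{align}
The next lemma says that $R_k/\pi_k$ is nearly constant, whatever the
seeds are. Therefore the occurrence of a type is nearly decided by its
phase.

\begin{lemma}
  \label{lemmaArcs}
  Uniformly in $t$ and $\sigma$, we have $\mean|T_k-tf_k|\ll k^{4/5}$.
  Moreover, there are nonrandom arcs $J_k$ of length $\min\{1,tp_k\}$
  such that the events $(k\in\V)$ and $(\theta_k\in J_k)$ differ by a
  set of probability $O(k^{-1/10})$.
\end{lemma}
\begin{proof}
  Solving (\ref{Remainder}), we find a nonrandom $\bar R_k$ such that
  \begin{align}
    \label{Solved}
    R_k-\bar R_k
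    =\sum_{j<k}\frac{f_k}{f_{j+1}}\Bigl(\frac{X_j}{\pi_j}-\frac12\Bigr).
  \end{align}
  Split the range of $j$ into intervals $I_a=[a^2,(a+1)^2)\cap[1,k)$.
  For distinct $j,j'\in I_a$ and $1\le h\le a$, we have
  $0<h|p_j-p_{j'}|<1$. By (\ref{Characters}),
  \begin{align}
    \mean\Bigl|\sum_{j\in I_a}
    \exp\bigl(2\pi\mathrm{i}h(\theta_j+s_j/\pi_j)\bigr)\Bigr|^2
    =\#I_a\le2a+1.
  \end{align}
  So by (\ref{ETK}) with $G=a$, the points $\theta_j+s_j/\pi_j$ for
  $j\in I_a$ have expected discrepancy $O(\sqrt a\ln2a)$.

  By (\ref{Lipschitz}), the ratio $R_j/\pi_j$ varies by $O(1/a)$ over
  $I_a$. In view of (\ref{Phase}), the points $X_j/\pi_j$ arise from
  the previous ones by a common rotation and individual displacements
  of size $O(1/a)$. This changes the discrepancy by $O(1)$. The weights
  $f_k/f_{j+1}\in(0,1]$ also vary by $O(1/a)$ over $I_a$. Applying
  Koksma's inequality to each part of (\ref{Solved}), we get
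  \begin{align}
    \mean|R_k-\bar R_k|\ll\sum_{a\le\sqrt k}\sqrt a\ln2a\ll k^{4/5}.
  \end{align}
  The first claim follows, since $T_k-tf_k=R_k(\nu+t)-R_k(\nu)$ and
  $\nu+t$ has the same law as $\nu$.

  Let $J_k$ be the arc $[-\min\{1,tp_k\},0)$ rotated by
  $-(\bar R_k+s_k)/\pi_k$. Outside an event of probability
  $O(k^{-1/10})$, both $|R_k-\bar R_k|$ and $|T_k-tf_k|$ are at most
  $k^{9/10}$. Then by (\ref{Window}) and (\ref{Phase}), the two events
  in the claim can differ only if $\theta_k$ is within $O(k^{-1/10})$
  of an endpoint of $J_k$. This has probability $O(k^{-1/10})$, because
  $\theta_k$ is uniform on a cyclic group of order at least
  $1/p_k\ge k$.
\end{proof}

\subsection{Information}

We now evaluate the block entropy, first for random seeds and then for
fixed seeds in the two arithmetic cases.

\subsubsection{Random seeds}

If $\pi_k=ck+O(k/\ln^2(2k))$ then $\sum_k|1/\pi_k-\gamma/k|<\infty$.
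Hence $k^\gamma f_k$ has a positive limit and $p_k\sim Bk^{-\alpha}$
for some $B>0$.

\begin{theorem}
  \label{theoProcess}
  The multiperiodic process with periods $\pi_k=ck+O(k/\ln^2(2k))$
  satisfies $H(K_1^t)\sim c(Bt)^\beta\ln t$.
\end{theorem}
\begin{proof}
  Here we use (\ref{Window}) at $n=0$ with random seeds. Then $X_k$ is
  uniform and independent of $Y_1^{k-1}$, which determines $T_k$. Put
  $u_k=\min\{1,T_k/\pi_k\}$. Given $Y_1^{k-1}$, variable $Y_k$ equals
  $*$ with probability $1-u_k$ and takes each of its other values with
  probability $1/\pi_k$. As $0\le-(1-u)\ln(1-u)\le u$, the chain rule
  gives
  \begin{align}
    H(K_1^t)=\sum_k(\ln\pi_k+O(1))\mean u_k.
  \end{align}
  Given $T_k$, variable $T_{k+1}$ has mean $T_k(1-1/\pi_k)$ and
  variance at most $1/4$. So $T_k$ has mean $tf_k$ and variance at most
  $k/4$. Consequently,
  \begin{align}
    \min\{1,tp_k\}-O(k^{-1/2})\le\mean u_k\le\min\{1,tp_k\}.
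  \end{align}
  With $m=(Bt)^\beta$, dominated convergence yields
  \begin{align}
    \frac{H(K_1^t)}{m\ln m}\to\int_0^\infty\min\{1,y^{-\alpha}\}\,dy=1+c.
  \end{align}
  It remains to note that $(1+c)\beta=c$.
\end{proof}

\subsubsection{Noninteger Zipf exponents}

We return to linear periods and fixed seeds. If $u=P_\sigma(k\in\V)$
then $H(Y_k)\le u\ln(e\pi_k/u)$. The right-hand side increases with
$u\in(0,1]$ and $u\le\min\{1,tp_k\}$. So
$H(Y_k)\le tp_k\ln(e\pi_k/p_k)$, and for $m\ge2$,
\begin{align}
  \label{Tail}
  H((Y_k)_{k>m})\ll tm^{-\gamma}\ln m.
\end{align}

\begin{theorem}
  \label{theoGeneric}
  For linear periods with $\gamma\notin\N$, we have
  $H_\sigma(t)\asymp(t\ln t)^\beta$ as $t\to\infty$, uniformly in
  $\sigma$.
\end{theorem}
\begin{proof}
  Put $x=(t\ln t)^\beta$. By Theorem \ref{theoLCM} and (\ref{Tail})
  with $m=\ceil{x}$,
  \begin{align}
    H_\sigma(t)\le\ln L_m+H((Y_k)_{k>m})\ll x+tx^{-\gamma}\ln x\ll x.
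  \end{align}
  For the lower bound, we will find $\gg x/\ln x$ disjoint intervals of
  types, each of which contributes $\gg\ln x$ nats.

  \emph{Choice of intervals.} Call a prime $q$ persistent if
  \begin{align}
    \{(q-1)\gamma\}<\min\bigl\{\{\gamma\},1-\{\gamma\}\bigr\}.
  \end{align}
  By (\ref{Multiplicity}), we then have $\mu(q)=\floor{\gamma}+1$ and
  $\mu(q+1)=\floor{\gamma}$. There are $\gg x/\ln x$ persistent primes
  in $(x,2x]$. For irrational $\gamma$, this follows from Vinogradov's
  theorem. For rational $\gamma$, every prime congruent to $1$ modulo
  the denominator of $\gamma$ is persistent. By the sieve bound, only
  $O(\delta'x/\ln x)$ primes in $(x,2x]$ are followed by another prime
  within distance $\delta'\ln x$. Fixing a small $\delta'>0$, we obtain
  a set $\mathcal Q$ of $\gg x/\ln x$ persistent primes in $(x,2x]$
  with gaps larger than $\delta'\ln x$.

  For $q\in\mathcal Q$, let $j_q=\floor{(q-2)\gamma}+1$ be the first
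  type with period $q$. Put $I_q=[j_q,j_q+d)$, where
  $d=\floor{\delta\ln x}$. For $k\in I_q$, we have
  $tp_k\asymp1/\ln x$. We fix $\delta>0$ so small that, for large $t$,
  the intervals $I_q$ are disjoint and
  \begin{align}
    \label{Mass}
    1\ll w_q:=\sum_{k\in I_q}tp_k\le1.
  \end{align}
  Since $Y_1^{j_q-1}$ is a function of $\nu\bmod L_{j_q-1}$, the chain
  rule gives
  \begin{align}
    \label{Chain}
    H_\sigma(t)\ge\sum_{q\in\mathcal Q}
    H\bigl((Y_k)_{k\in I_q}\,\big|\,\nu\bmod L_{j_q-1}\bigr).
  \end{align}

  \emph{A visible hand is unpredictable.} Write $L=L_{j_q-1}$ and take
  $k\in I_q$. All periods before $j_q$ are below $q$, so $q\nmid L$.
  Since $\pi_k<2q$, the exponent of $q$ in $1/p_k$ is
  \begin{align}
    \#\{j\le k:\pi_j=q\}-\#\{j<k:\pi_j=q+1\}\ge1,
  \end{align}
  by persistence. Given $\nu\bmod L$, the phase $\theta_k$ is therefore
  uniform on a coset of a cyclic group of order at least $q$, namely
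  the group generated by $Lp_k$. The same condition fixes $R_{j_q}$,
  and $|R_k-R_{j_q}|\le2d$. By (\ref{Phase}), any prescribed value of
  $X_k$ confines $\theta_k$ to an arc of length $4d/q$. So it has
  conditional probability at most $5d/q$. The same bound then holds for
  each value of $(Y_k)_{k\in I_q}$ other than $(*,\ldots,*)$. Thus
  \begin{align}
    \label{Surprise}
    H\bigl((Y_k)_{k\in I_q}\,\big|\,\nu\bmod L\bigr)
    \ge P_\sigma(I_q\cap\V\ne\emptyset)\ln\frac{q}{5d}.
  \end{align}

  \emph{Some hand is often visible.} For $k<k'$ in $I_q$, we have
  $p_{k'}=(1-\epsilon)p_k$ with $0<\epsilon\ll d/x$. Let
  $(h,h')\ne(0,0)$ be integers with $|h|,|h'|\le\sqrt x$. The number
  \begin{align}
    hp_k+h'p_{k'}=(h+h'-h'\epsilon)p_k
  \end{align}
  has modulus below $1$, and it is nonzero because $|h'\epsilon|<1$.
  By (\ref{Characters}) and (\ref{ETK}), the pair
  $(\theta_k,\theta_{k'})$ falls in any product of arcs with
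  probability equal to its area up to $O(x^{-1/2})$. Lemma
  \ref{lemmaArcs}, the Bonferroni inequality, and (\ref{Mass}) now give
  \begin{align}
    P_\sigma(I_q\cap\V\ne\emptyset)
    \ge w_q-\frac{w_q^2}{2}-O(d^2x^{-1/10})\gg1.
  \end{align}
  Together with (\ref{Chain}) and (\ref{Surprise}), this proves
  $H_\sigma(t)\gg x$.
\end{proof}

\subsubsection{Integer Zipf exponents}

Let $\gamma\in\N$. For $j\in\Z\setminus\{0\}$ and $0\le r<\gamma$,
define the vector
\begin{align}
  v_{j,r}:=\Bigl(\binom br j^{b-r}\Bigr)_{b=0}^{\gamma-1}\in\Z^\gamma,
\end{align}
whose entries with $b<r$ are zero. Applied to the coefficients of a
polynomial of degree below $\gamma$, it returns the $r$-th derivative
at $j$ divided by $r!$.

\begin{definition}[interpolation constant]
  For $x\ge1$, select each vector $v_{j,r}$ independently with
  probability $|jx|^{-\alpha}$. Let $\rho(x)$ be the expected rank of
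  the selected vectors. We put
  \begin{align}
    \kappa_\gamma:=\gamma+\int_1^\infty\rho(x)\,dx.
  \end{align}
\end{definition}

The integral converges, since
$\rho(x)\le2\gamma\zeta(\alpha)x^{-\alpha}$.

\begin{theorem}
  \label{theoInteger}
  For linear periods with $\gamma\in\N$, we have
  $H_\sigma(t)\sim\kappa_\gamma t^\beta$, uniformly in $\sigma$.
\end{theorem}

We prepare the proof with some notation and three lemmas. Writing
$k=\gamma(l-1)+i$ with $1\le i\le\gamma$, we have
\begin{align}
  \label{Telescoped}
  \pi_k=l+1,\qquad p_k=\frac{1}{l^{\gamma+1-i}(l+1)^i},\qquad
  L_{\gamma l}=\lcm(1,\ldots,l+1)^\gamma.
\end{align}
Put $\tau:=t^\beta$ and $M:=\tau\ln^2\tau$. A prime is called
\emph{large} if it exceeds $\tau$. Let $\Lambda$ be the greatest
divisor of $\lcm(1,\ldots,\floor{M})^\gamma$ without large prime
factors, and let $W_0:=\nu\bmod\Lambda$. By the prime number theorem,
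\begin{align}
  \label{Lambda}
  H(W_0)=\ln\Lambda=\gamma\tau+o(\tau).
\end{align}

A type $k$ with $\pi_k\le M$ is called \emph{rough} if
$\pi_k(\pi_k-1)$ has a large prime factor, and \emph{smooth}
otherwise. There are at most two such factors, each to the first power.
Partial fractions split the phase as
\begin{align}
  \label{Split}
  \theta_k=\theta_k^{(0)}+\sum_{q>\tau,\ q\mid\pi_k(\pi_k-1)}\theta_k^{(q)},
\end{align}
where $\theta_k^{(0)}$ is a character of $W_0$ and $\theta_k^{(q)}$ is
a character of $\nu\bmod q^\gamma$. For $x\ge2$, the number of rough
types with $\pi_k\le x\tau$ is at most
\begin{align}
  \label{Rough}
  2\gamma\sum_{\tau<q\le x\tau}\frac{x\tau}{q}
  \ll\frac{x\tau\ln x}{\ln\tau}.
\end{align}

Let $Z_k:=\floor{R_k}$, so that $|Z_{k+1}-Z_k|\le2$. By (\ref{Phase}),
we have $R_k\equiv-\pi_k\theta_k$ modulo $1$. Hence $(\theta_k,Z_k)$
determines $R_k$ and $X_k$, and then also $R_{k+1}$ by
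(\ref{Remainder}). In particular,
\begin{align}
  \label{Smooth}
  (X_k,Z_{k+1})\text{ is a function of }(W_0,Z_k)
  \text{ for smooth }k.
\end{align}

Fix an integer $A\ge2$. A type is called \emph{near} if
$\pi_k\le A\tau$. Let $Y'$ collect the variables $Y_k$ for near types
and let $Y''$ collect the others. Below, terms $o(\tau)$ refer to
$t\to\infty$ with $A$ fixed. We first dispose of $Y''$.

\begin{lemma}
  \label{lemmaFar}
  We have $H(Y''|W_0)\le C\tau(\ln A)/A+o(\tau)$, where $C$ depends
  only on $\gamma$.
\end{lemma}
\begin{proof}
  By (\ref{Tail}), the types with $\pi_k>M$ contribute
  $O(tM^{-\gamma}\ln M)=o(\tau)$. We group the remaining types into
  intervals $I=\{k:x\tau<\pi_k\le\min\{2x\tau,M\}\}$ for
  $x=A,2A,4A,\ldots$ below $\ln^2\tau$. Such an interval has $O(x\tau)$
  elements, each belonging to $\V$ with probability $O(x^{-2})$. We
  reveal the following data in turn.
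  \begin{enumerate}
  \item The set $I\cap\V$. This costs $O(x^{-2}\ln x)$ nats per element
    of $I$.
  \item The value $Z_k$ at every $x^2$-th element of $I$, starting with
    the first. The first value costs $O(\ln\tau)$ and each of the
    $O(\tau/x)$ others costs $O(\ln x)$.
  \item The values $Z_k$ for $k\in I\cap\V$. Given the previous item,
    each costs $O(\ln x)$. Their expected number is $O(\tau/x)$.
  \item The values $X_k$ for rough $k\in I\cap\V$. Each costs
    $O(\ln\tau)$. By (\ref{Rough}), their expected number is
    $O(\tau\ln x/(x\ln\tau))$.
  \end{enumerate}
  By (\ref{Smooth}), these data and $W_0$ determine $(Y_k)_{k\in I}$.
  Their entropy is $O(\tau(\ln x)/x)$. Summing over $x$ gives the
  claim.
\end{proof}

Next, we examine what the near types say about a large prime
$q\le A\tau$. By (\ref{Telescoped}), the types with
$q\mid\pi_k(\pi_k-1)$ can be labeled as $k=k(q,j,r)$, where $j\ne0$ and
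$0\le r<\gamma$, so that
\begin{align}
  \label{Labels}
  p_k=\pm(jq)^{r-\gamma}(1-jq)^{-r-1}.
\end{align}
Namely, we take $l+1=jq$ and $i=\gamma-r$ for $j>0$, whereas $l=-jq$
and $i=r+1$ for $j<0$. The sign depends only on $j$ and $r$. For near
types, we have $|j|\le A$.

Put $F=(A!)^\gamma$, which is coprime to $q$ for large $t$. Define
digits $\xi_0,\ldots,\xi_{\gamma-1}\in\{0,\ldots,q-1\}$ by
\begin{align}
  \nu\equiv F\xi\pmod{q^\gamma},\qquad
  \xi=\sum_{b=0}^{\gamma-1}\xi_bq^{\gamma-1-b}.
\end{align}
By the Chinese remainder theorem, the digits for all large primes are
uniform, independent, and independent of $W_0$. We have
$\xi q^{b-\gamma}\equiv\xi_b/q+O(1/q)$ modulo $1$. The inverse of
$(1-jq)^{r+1}$ modulo $q^{\gamma-r}$ is
$\sum_{b=r}^{\gamma-1}\binom br(jq)^{b-r}$. So for a near type
$k=k(q,j,r)$, we obtain
\begin{align}
  \label{Linearized}
  \theta_k^{(q)}
  \equiv\pm Fj^{r-\gamma}\sum_{b=r}^{\gamma-1}\binom brj^{b-r}\,
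  \xi q^{b-\gamma}
  \equiv\frac{U_{q,j,r}}{q}+O_A\Bigl(\frac1q\Bigr)\pmod1,
\end{align}
where $Fj^{r-\gamma}$ is an integer coprime to $q$ and
\begin{align}
  U_{q,j,r}:=\pm Fj^{r-\gamma}
  \bigl\langle v_{j,r},(\xi_b)_b\bigr\rangle\bmod q.
\end{align}
Thus each rough type in the block reveals, up to a bounded error, one
linear form in the digits. Let $\rho_q$ be the rank of the vectors
$v_{j,r}$ for which $k(q,j,r)$ is near and belongs to $\V$. For large
$t$, this rank is the same over $\mathbb Q$ and modulo $q$, since all
minors are $O_A(1)$.

\begin{lemma}
  \label{lemmaNear}
  Both $H(Y')$ and $H(Y',W_0)$ are equal to
  \begin{align}
    \label{NearEntropy}
    \gamma\tau+\sum_{\tau<q\le A\tau}\mean\rho_q\,\ln q+o(\tau).
  \end{align}
\end{lemma}
\begin{proof}
  Let $\mathcal S$ be the set of near rough types in $\V$. Let $W$
  consist of $W_0$, the set $\mathcal S$, and the residues $U_{q,j,r}$
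  with $k(q,j,r)\in\mathcal S$. By (\ref{Rough}), there are $o(\tau)$
  near rough types. In particular, $H(\mathcal S)=o(\tau)$.

  \emph{The entropy of $W$.} The set $\mathcal S$ determines the ranks
  $\rho_q$. Given $\mathcal S$, variable $W$ takes at most
  $\Lambda\prod_qq^{\rho_q}$ values. Conversely, a value of $W$ fixes
  $W_0$ and imposes $\rho_q$ independent linear equations on the digits
  for each $q$. So its probability is at most
  $\Lambda^{-1}\prod_qq^{-\rho_q}$. Hence
  \begin{align}
    0\le H(W)-\ln\Lambda-\sum_q\mean\rho_q\,\ln q\le H(\mathcal S).
  \end{align}
  By (\ref{Lambda}), the entropy $H(W)$ equals (\ref{NearEntropy}).

  \emph{Comparison of $W$ with $(Y',W_0)$.} Let $Z$ collect the
  variables $Z_k$ for near types. We have $Z_1=0$. By (\ref{Smooth}),
  given $W_0$, the step from $Z_k$ to $Z_{k+1}$ costs nothing for
  smooth $k$ and at most $\ln5$ for rough $k$. So $H(Z|W_0)=o(\tau)$.

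  Suppose that we know $(W,Z)$. By (\ref{Split}) and
  (\ref{Linearized}), we know $\theta_k$ up to $O_A(1/\tau)$ for each
  $k\in\mathcal S$. By (\ref{Phase}), this leaves $O_A(1)$ candidates
  for $X_k$. After paying $o(\tau)$ nats, we thus know $Y_k$ for all
  near rough types. We also know $X_k$ for all near smooth types. Then
  recursion (\ref{Window}) yields $T_k$ and $Y_k$ successively for all
  near types. Hence $H(Y'|W,Z)=o(\tau)$.

  Suppose instead that we know $(Y',W_0,Z)$. Then we know $\mathcal S$,
  and we know $\theta_k$ up to $1/\tau$ for each $k\in\mathcal S$. If
  $k$ involves a single large prime then (\ref{Split}) and
  (\ref{Linearized}) leave $O_A(1)$ candidates for its residue. If $k$
  involves two large primes then they satisfy $aq-a'q'=1$ with
  $a,a'\le A$. By the sieve bound, there are $O_A(\tau/\ln^2\tau)$ such
  types, so their residues cost $o(\tau)$ nats in total. Hence
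  $H(W|Y',W_0,Z)=o(\tau)$.

  Together, these bounds give $H(Y',W_0)=H(W)+o(\tau)$.

  \emph{Removing $W_0$.} Fix $\epsilon\in(0,1)$ and let
  $m=\gamma(\floor{(1-\epsilon)\tau}-1)$. Then
  $tf_m/\pi_m\to(1-\epsilon)^{-\alpha}>1$. By Lemma \ref{lemmaArcs}, we
  have $T_m\ge\pi_m$ with probability $1-o(1)$. On this event,
  $T_k\ge\pi_k$ for all $k\le m$. So $Y_1^m=X_1^m$, which determines
  $\nu\bmod L_m$ by Theorem \ref{theoPeriod}. Since $L_m\mid\Lambda$,
  \begin{align}
    H(W_0|Y')\le\ln2+o(1)\ln\Lambda+\ln(\Lambda/L_m)
    =\gamma\epsilon\tau+o(\tau).
  \end{align}
  As $\epsilon$ is arbitrary, $H(W_0|Y')=o(\tau)$.
\end{proof}

Let $\rho^A(x)$ be defined like $\rho(x)$ but using only the vectors
with $|j|\le A/x$.

\begin{lemma}
  \label{lemmaRank}
  Uniformly in $\sigma$, we have
  \begin{align}
    \lim_{t\to\infty}\frac1\tau\sum_{\tau<q\le A\tau}\mean\rho_q\,\ln q
    =\int_1^A\rho^A(x)\,dx.
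  \end{align}
\end{lemma}
\begin{proof}
  Let $t\to\infty$ and $q/\tau\to x\in(1,A)$, where $A/x\notin\N$. The
  seeds may vary with $t$. Eventually, $k(q,j,r)$ is near exactly for
  $|j|\le A/x$. By (\ref{Labels}), we have
  $tp_{k(q,j,r)}\to|jx|^{-\alpha}$.

  The rational functions $z\mapsto(jz)^{r-\gamma}(1-jz)^{-r-1}$ are
  linearly independent, because the only nonzero pole of each is at
  $1/j$ and has order $r+1$. They all vanish at infinity. So for large
  $q$, a fixed nontrivial integer combination of the numbers
  $p_{k(q,j,r)}$ is nonzero and has modulus below $1$. By
  (\ref{Characters}) and Weyl's criterion, the corresponding phases
  converge in law to independent uniform variables. The convergence is
  uniform over products of arcs, since the limit law is continuous. By
  Lemma \ref{lemmaArcs}, the events $(k(q,j,r)\in\V)$ become
  independent in the limit, with probabilities $|jx|^{-\alpha}$. Thus
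  $\mean\rho_q\to\rho^A(x)$.

  The ranks are at most $\gamma$ and function $\rho^A$ is piecewise
  continuous. By the prime number theorem, the measures with mass
  $(\ln q)/\tau$ at the points $q/\tau$ converge weakly to the Lebesgue
  measure on $[1,A]$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoInteger}]
  We have
  \begin{align}
    H(Y')\le H_\sigma(t)\le H(Y',W_0)+H(Y''|W_0).
  \end{align}
  By Lemmas \ref{lemmaFar}--\ref{lemmaRank}, uniformly in $\sigma$,
  \begin{align}
    \Bigl|\frac{H_\sigma(t)}{\tau}-\gamma-\int_1^A\rho^A(x)\,dx\Bigr|
    \le\frac{C\ln A}{A}+o(1).
  \end{align}
  Now we let $A\to\infty$. Since $\rho^A$ increases to $\rho$, the
  claim follows by monotone convergence.
\end{proof}

By Theorem \ref{theoErgodic}, we have
$H(K_1^t|\mathcal I)=\mean H_\Sigma(t)$. So for linear periods with
any $c>0$, Theorems \ref{theoProcess}--\ref{theoInteger} and
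(\ref{Decomposition}) imply
\begin{align}
  \lim_{t\to\infty}\frac{I(K_1^t;\mathcal I)}{H(K_1^t)}=1,
  \qquad
  \lim_{t\to\infty}\frac{\ln H(K_1^t|\mathcal I)}{\ln t}=\beta.
\end{align}

\subsection{Examples}

\subsubsection{Tchoukaillon periods}

Let $\pi_k=k+1$, so that $\gamma=B=1$. Every $v_{j,0}$ is the number
$1$, and the rank is $1$ unless nothing is selected. By Euler's product
for the sine,
\begin{align}
  \rho(x)=1-\prod_{j=1}^\infty\Bigl(1-\frac1{j^2x^2}\Bigr)^2
  =1-\Bigl(\frac{\sin(\pi/x)}{\pi/x}\Bigr)^2.
\end{align}
Substituting $y=1/x$ and writing $a=2\pi$, we get
\begin{align}
  \kappa_1-1
  &=\int_0^1\Bigl(\frac1{y^2}-\frac{2(1-\cos ay)}{a^2y^4}\Bigr)dy
  \nonumber\\
  &=\Bigl[-\frac1y+\frac{2(1-\cos ay)}{3a^2y^3}+\frac{\sin ay}{3ay^2}
    +\frac{\cos ay}{3y}+\frac a3\Si(ay)\Bigr]_{0+}^1
  =-\frac23+\frac a3\Si(a).
\end{align}
This proves (\ref{MainTchoukaillon}). By Theorem \ref{theoProcess},
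the process with the same periods and random seeds has
$H(K_1^t)\sim\sqrt t\ln t$. For $\pi_k=2k+1$, we have $\alpha=3/2$, and
every single sequence has entropy of order $(t\ln t)^{2/3}$.

\subsubsection{Prime periods}
\label{secPrime}

Let $\pi_k$ be the least prime not smaller than $1+ck$. For $j<k$, we
have $0<\pi_j-1<\pi_k$, so (\ref{Coprime}) holds and the process is
ergodic. By the prime number theorem, $\pi_k=ck+O(k/\ln^2(2k))$. Hence
$p_k\sim Bk^{-\alpha}$, and for all seeds,
\begin{align}
  H_\sigma(t)=H(K_1^t)\sim c(Bt)^\beta\ln t.
\end{align}
Thus for each $\beta\in(0,1)$ there is an ergodic multiperiodic process
with zero entropy rate, Zipf's law, and Hilberg's law, as intended in
\cite{Debowski23}.

\section{Conclusion}
\label{secConclusion}

Multiperiodic processes with linear periods are non-ergodic, and a
single realization exhibits a vanishing fraction of their block
entropy. The loss is only logarithmic, so every realization keeps the
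Hilberg exponent. The size of the loss depends on arithmetic rather
than on the growth of the periods. With $\pi_k\sim ck$, we have found
the three orders $t^\beta$, $(t\ln t)^\beta$, and $t^\beta\ln t$. This
matters if these sources are used as benchmarks, since an estimator
that counts blocks in one long sample recovers the frequencies
$P_\sigma$ rather than the law of the process.

For noninteger $\alpha$, we have determined the order of $H_\sigma(t)$
but not a leading constant. Our lower bound uses each prime only in a
short interval of types. We do not know whether
$H_\sigma(t)/(t\ln t)^\beta$ converges, even for $\pi_k=2k+1$.

\end{document}
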